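# SPARSE SECANT UPDATE METHODS WITH INACCURATE SPARSITY PATTERNS CAN FAIL FROM ALMOST EVERY START

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse Broyden or Schubert method when small Jacobian entries are omitted from the sparsity pattern and function differences are used as secant conditions without filtering. Our main example is a linear system of order ten whose diagonal is supplied exactly and whose omitted entries are arbitrarily small. From every initial matrix and almost every starting point, the iterates grow at least like $\exp(ck^2)$. Such a system exists for every fixed relaxation of the update that does not switch a row off. For the unrelaxed method with the diagonal updated as well, we give badly scaled linear systems on which most starts produce arbitrarily large iterates. We also give smooth nonlinear systems, with omitted entries vanishing to infinite order at the solution, on which that method, started with the Jacobian at the solution, breaks down or is unbounded from almost every nearby point.

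**Key words.** quasi-Newton methods, sparse nonlinear equations, Schubert's method, inaccurate secant conditions, local convergence, counterexamples

## 1. Introduction

Dennis and Walker (1985) showed that the secant condition in the sparse update of Schubert (1970) and Broyden (1971) can be perturbed considerably without loss of local $q$-linear convergence. One of their two motivating situations is that in which small entries of the Jacobian are deliberately left out of the sparsity pattern. The observed function difference is then in general not an accurate secant condition in their sense. Their theory applies after this difference has passed through a filter, and the filter requires a bound on its error.

They did not settle whether the unfiltered difference is safe in this situation. One might expect it to be safe for typical starting points if the omitted entries are small enough, perhaps after damping the update. Our purpose is to show that this is false in general.

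Let $F:\mathbf R^n\to\mathbf R^n$ satisfy $F(x_*)=0$; in all our examples $x_*=0$. A *pattern* is a set of matrix positions, and $\mathbf Z$ is the space of matrices that vanish outside it. The projection $P_{\mathbf Z}$ sets the entries outside the pattern to zero. The projection $P_i$ sets to zero those components of a vector that do not occur in row $i$ of the pattern. We use $|\cdot|$ for the Euclidean norm and its operator norm, and $e_i$ for the coordinate vectors. For any sequence, $\Delta a_k=a_{k+1}-a_k$.

Given a constant computed part $C$ and a matrix $A_0\in\mathbf Z$, we consider the iteration

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_k=C+A_k,\qquad s_k=\Delta x_k, \tag{1.1}$$

$$A_{k+1}=A_k+\sum_{i:\,P_is_k\ne0}\frac{e_i^T(y_k-A_ks_k)}{|P_is_k|^2}\,e_i(P_is_k)^T, \tag{1.2}$$

$$y_k=TA_ks_k+(I-T)\tilde y_k,\qquad \tilde y_k=F(x_{k+1})-F(x_k)-Cs_k. \tag{1.3}$$

Here $T=\operatorname{diag}(t_1,\dots,t_n)$ with $t_i\in[-1,1]$. As $T$ varies, $y_k$ ranges over the Dennis–Walker box centered at $\tilde y_k$. The choice $T=0$ is the traditional secant condition, and $t_i=1$ switches off the update of row $i$. The ideal matrices and the ideal convergence factor are

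$$A_*=P_{\mathbf Z}[F'(x_*)-C],\qquad B_*=C+A_*,\qquad r_*=|I-B_*^{-1}F'(x_*)|.$$

We ask the following.

*Question.* Suppose that the part of $F'-C$ outside the pattern is very small, so that $r_*$ is very small. Must (1.1)–(1.3), started with $A_0=A_*$, converge from most points near $x_*$, or at least from a set of positive measure?

When the pattern is correct, Schubert's method is locally $q$-superlinearly convergent (Marwil (1979)). When it is not, Dennis and Walker (1981), (1985) obtain local convergence with any factor in $(r_*,1)$, provided the secant conditions are accurate or suitably filtered. In a similar spirit, Xie, Byrd and Nocedal (2020) modify the secant pairs to obtain convergence of BFGS under noise.

It has long been known that small components of a step can spoil a sparse secant approximation; see Sorensen (1981). The closest quantitative result we know is that of Li and Yuan (2026). They determine how accurately one secant pair can reveal the diagonal of a weakly coupled matrix, and they show that the worst-case error is infinite for sufficiently unbalanced steps. These results concern individual updates and do not show that the iteration generates such steps. Nonconvergence examples for other quasi-Newton methods, such as those of Dai (2013) and Liu, Wang, Wen, Yuan and Zhang (2026), fit a function to one chosen trajectory. There is also a parallel with the instability that unmodeled dynamics can cause in adaptive control (Rohrs, Valavani, Athans and Stein (1985)). We know of no earlier example in which a sparse secant method with small $r_*$ fails from almost every start.

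In § 2 we give such an example with $F$ linear and $C$ equal to the exact diagonal of $F'$. The next two sections treat the classical method, with $C=0$ and $T=0$. In § 3 we obtain arbitrarily large growth from most starts on linear systems. In § 4 we obtain failure from almost every nearby start on smooth systems with $r_*=0$, for every pattern that contains the diagonal and omits a symmetric pair of positions. We discuss the consequences in § 5. A measure-theoretic tool is proved in the appendix.

## 2. Divergence on a linear system

In this section $n=10$, and the pattern consists of the two positions $(3,2)$ and $(9,8)$. With $C=I$, every $B_k$ is unit lower triangular, so the iteration cannot break down.

**THEOREM 2.1.** *Let $A_*\in\mathbf Z$, let $\delta>0$, and let $T$ be fixed with every $t_i\in[-1,1)$. There is a matrix $N$ with $|N|\le\delta$, vanishing on the diagonal and on the pattern, such that $I+A_*+N$ is nonsingular and the following holds for*

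$$F(x)=(I+A_*+N)x,\qquad C=I.$$

*For every $A_0\in\mathbf Z$ and almost every $x_0\in\mathbf R^{10}$, the iterates of (1.1)–(1.3) satisfy*

$$\liminf_{k\to\infty}k^{-2}\log|x_k|>0.$$

The system has three parts, each driving the next. In the first, the ratio of consecutive steps alternates between two values that depend on $x_0$. In the second, one updated entry turns this asymmetry into different exponential rates for even and odd $k$. The step ratios there become alternately very large and very small. In the third part, the other updated entry applies the large ratios as gains in a feedback loop.

*Proof.* Suppose first that $A_*=0$. Write

$$x=(q,p,z,f,g,h,a,b,v,w)^T,\qquad t=t_3,\qquad t'=t_9.$$

For $0<\varepsilon\le\frac14$, let $N=-G$, where $G$ is the matrix of the linear map obtained by deleting the terms containing $m_k$ and $m'_k$ from the following equations:

$$q_{k+1}=\varepsilon p_k,\qquad p_{k+1}=\varepsilon q_k; \tag{2.1}$$

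$$\begin{aligned}
z_{k+1}&=\varepsilon b_k+m_k\Delta p_k,\\
f_{k+1}&=\varepsilon b_k+\varepsilon g_k,\\
g_{k+1}&=\varepsilon t^2z_k+\varepsilon^2t(1-t)b_k+\varepsilon h_k,\\
h_{k+1}&=-\varepsilon t\,b_k,\\
a_{k+1}&=\varepsilon(z_k-f_k),\\
b_{k+1}&=\varepsilon a_k+\varepsilon^2(z_k-f_k);
\end{aligned} \tag{2.2}$$

$$v_{k+1}=\varepsilon w_k+m'_k\Delta b_k,\qquad w_{k+1}=\varepsilon v_k. \tag{2.3}$$

The matrix $G$ vanishes on the diagonal and on the pattern. Its absolute row sums are at most $2.5\varepsilon$ and its absolute column sums are at most $3.5\varepsilon$. Hence $|G|\le3\varepsilon<1$, and we choose $\varepsilon\le\delta/3$.

Equation (1.1) reads $x_{k+1}=Gx_k-A_ks_k$. This is (2.1)–(2.3) with $m_k=-(A_k)_{32}$ and $m'_k=-(A_k)_{98}$. Since $\tilde y_k=-Gs_k$, the update is

$$m_{k+1}=tm_k+(1-t)\varepsilon\frac{\Delta b_k}{\Delta p_k},\qquad
m'_{k+1}=t'm'_k+(1-t')\varepsilon\frac{\Delta w_k}{\Delta b_k} \tag{2.4}$$

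whenever the denominators are nonzero. The first eight components do not depend on $v$ or $w$.

Fix $A_0$, and fix $(p_0,q_0)$ off the four lines $q=\pm p$, $q=\varepsilon p$ and $p=\varepsilon q$. From (2.1),

$$\Delta p_0=\varepsilon q_0-p_0,\qquad \Delta p_1=\varepsilon(\varepsilon p_0-q_0),\qquad \Delta p_{k+2}=\varepsilon^2\Delta p_k.$$

Thus no $\Delta p_k$ vanishes, and the ratios $\gamma_k=\Delta p_k/\Delta p_{k-1}$ satisfy

$$\gamma_{k+2}=\gamma_k,\qquad \gamma_k\gamma_{k+1}=\varepsilon^2,\qquad \gamma_1\ne\gamma_2. \tag{2.5}$$

Put $d_k=\Delta b_k$. By Lemma 2.2 below, we may use $(z_0,d_0,\dots,d_4)$ as coordinates for the six initial values in (2.2). Fix $z_0$, and fix $(d_1,\dots,d_4)$ outside the null set of that lemma. This fixes every $d_k$ with $k\ge1$, and leaves $d_0$, $v_0$ and $w_0$ free. We assume $d_0\neq0$.

For $k\ge2$, (2.3) gives $m'_{k-1}d_{k-1}=v_k-\varepsilon^2v_{k-2}$ and $\Delta w_{k-1}=\varepsilon(v_{k-1}-v_{k-2})$. With $D_k=d_k/d_{k-1}$, it follows from (2.4) that

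$$v_{k+1}=\varepsilon^2v_{k-1}+D_k\bigl[t'v_k+(1-t')\varepsilon^2v_{k-1}-\varepsilon^2v_{k-2}\bigr],\qquad k\ge2. \tag{2.6}$$

Lemma 2.3 below shows that, for almost every $(v_0,v_1,v_2)$, the quantity $k^{-2}\log|v_k|$ has a positive lower limit along one parity of $k$.

We must check that the actual initial data avoid the exceptional set. They are

$$v_1=\varepsilon w_0+m'_0d_0,\qquad
v_2=\varepsilon^2v_0+d_1m'_1,\qquad
m'_1=m'_0+(1-t')\frac{\varepsilon^2v_0-v_1}{d_0}. \tag{2.7}$$

The map $(v_0,w_0,d_0)\mapsto(v_0,v_1,d_0)$ is linear and invertible. For fixed $v_0$ and $v_1\ne\varepsilon^2v_0$, the number $v_2$ is a nonconstant rational function of $d_0$. Under such a function the preimage of a null set is null. By Fubini's theorem, the conclusion of Lemma 2.3 holds for almost every $(v_0,w_0,d_0)$, and hence for almost every $x_0$. Since $|x_k|\ge|v_k|$ and $|x_{k+1}|\ge|w_{k+1}|=\varepsilon|v_k|$, the theorem follows for $A_*=0$.

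For general $A_*$, put $S=I+A_*$ and $N=-GS$, so that $F(x)=(I-G)Sx$. Reduce $\varepsilon$ until $|N|\le\delta$. The matrix $GA_*$ is supported in the positions $(5,2)$, $(7,2)$, $(8,2)$ and $(10,8)$, so $N$ still vanishes on the diagonal and the pattern.

The product of any two members of $\mathbf Z$ is zero. Therefore $B_k=(I+A_k-A_*)S$ and

$$\tilde y_k-A_ks_k=-GSs_k-(A_k-A_*)Ss_k.$$

Also $P_iS=P_i$ for every $i$. Thus $Sx_k$ and $A_k-A_*$ obey the iteration already analyzed. ∎

The first lemma shows that the even and odd steps of $b$ evolve independently. The variables $g$ and $h$ serve to cancel the memory that relaxation leaves in $m_k$.

**LEMMA 2.2.** *Fix $m_0$, and fix $(p_0,q_0)$ off the four lines above. Then $(z_0,d_0,\dots,d_4)$ is an invertible affine function of $(z_0,f_0,g_0,h_0,a_0,b_0)$, and the numbers $d_k$ with $k\ge1$ depend only on $d_1,\dots,d_4$. For almost every $(d_1,\dots,d_4)$ these numbers are all nonzero, and there is a $\lambda\ne0$ such that*

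$$\log|D_k|=(-1)^k\lambda k+o(k). \tag{2.8}$$

*Proof.* Put $u_k=m_k\Delta p_k$. By (2.4), $u_k=\gamma_k[tu_{k-1}+(1-t)\varepsilon d_{k-1}]$ for $k\ge1$. Applying this twice and using (2.5), we find for $k\ge2$ that

$$u_k=(1-t)\varepsilon\gamma_kd_{k-1}+\varepsilon^2t^2u_{k-2}+\varepsilon^3t(1-t)d_{k-2}.$$

For $k\ge2$, (2.2) also gives

$$\begin{aligned}
\varepsilon g_k&=\varepsilon^2t^2(\varepsilon b_{k-2}+u_{k-2})+\varepsilon^3t(1-t)b_{k-1}-\varepsilon^3t\,b_{k-2}\\
&=\varepsilon^2t^2u_{k-2}+\varepsilon^3t(1-t)d_{k-2}.
\end{aligned}$$

Let $\omega_k=z_k-f_k$, so that $\omega_{k+1}=u_k-\varepsilon g_k$. With $\kappa_k=(1-t)\varepsilon^3\gamma_k$, subtraction yields

$$\varepsilon^2\omega_{k+2}=\kappa_{k+1}d_k,\qquad k\ge1. \tag{2.9}$$

Define $\omega_{-1}=a_0/\varepsilon$ and $\omega_{-2}=b_0/\varepsilon^2-\omega_{-1}$. The last two equations of (2.2) then give $b_k=\varepsilon^2(\omega_{k-1}+\omega_{k-2})$ for all $k\ge0$. Hence

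$$d_k=\varepsilon^2(\omega_k-\omega_{k-2}),\qquad k\ge0. \tag{2.10}$$

Since $\kappa_k$ has period two, (2.9) and (2.10) imply

$$d_{k+4}=\kappa_{k+1}(d_{k+2}-d_k),\qquad k\ge1. \tag{2.11}$$

To verify the change of coordinates, note that $u_0$ is fixed and that $u_1$ is an affine function of $d_0$. We have

$$\omega_1=u_0-\varepsilon g_0,\qquad
\omega_2=u_1-\varepsilon^2t^2z_0-\varepsilon^3t(1-t)b_0-\varepsilon^2h_0. \tag{2.12}$$

Given $z_0$, the values $\omega_{-1},\omega_{-2},\omega_0,\omega_1,\omega_2$ therefore determine $a_0,b_0,f_0,g_0,h_0$ in turn, and this correspondence is affine and invertible. Next, $d_0,\dots,d_4$ are linear in $\omega_{-2},\dots,\omega_2$, with $d_{k+2}=\kappa_{k+1}d_k-\varepsilon^2\omega_k$ for $k=1,2$. These two equations recover $\omega_1$ and $\omega_2$ from the $d$'s, and (2.10) recovers the other three values. This proves the first two assertions.

Now consider the recurrence $\eta_{j+2}=\kappa(\eta_{j+1}-\eta_j)$ with $\kappa\ne0$. Its solution is $\eta_j=\ell_j(\eta_0,\eta_1)^T$, where $\ell_j$ is the first row of $M^j$ and

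$$M=\begin{pmatrix}0&1\\-\kappa&\kappa\end{pmatrix}.$$

The second row of $M^j$ is $\ell_jM$, so $|\ell_j|\le|M^j|\le(1+|M|)|\ell_j|$. Hence $\ell_j\ne0$, and $|\ell_j|^{1/j}$ tends to the spectral radius

$$\rho(\kappa)=\begin{cases}\sqrt\kappa,&0<\kappa\le4,\\[2pt] \tfrac12\bigl(|\kappa|+\sqrt{\kappa^2-4\kappa}\,\bigr),&\kappa<0\ \text{ or }\ \kappa>4.\end{cases}$$

By Theorem A.1, for almost every $(\eta_0,\eta_1)$ no $\eta_j$ vanishes and $|\eta_j|^{1/j}\to\rho(\kappa)$.

We apply this to the odd and even subsequences in (2.11). For almost every $(d_1,\dots,d_4)$,

$$\log|d_k|=\tfrac k2\log\rho(\kappa_{k+1})+o(k).$$

By (2.5), $\kappa_1$ and $\kappa_2$ are distinct and have the same sign. The function $\rho$ is strictly monotone on each half-line, so $\rho(\kappa_1)\ne\rho(\kappa_2)$. Thus (2.8) holds with $\lambda=\frac12\log[\rho(\kappa_1)/\rho(\kappa_2)]$. ∎

**LEMMA 2.3.** *Let $0<\varepsilon\le\frac14$ and $t'\in[-1,1)$, and let the nonzero numbers $D_k$, $k\geq 2$, satisfy (2.8) with $\lambda\ne0$. For almost every $(v_0,v_1,v_2)$, the solution of (2.6) satisfies*

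$$\log|v_k|\ge\bigl(|\lambda|/4+o(1)\bigr)k^2 \tag{2.13}$$

*as $k\to\infty$ through the parity for which $D_k\to0$.*

*Proof.* Put $\theta=(1-t')\varepsilon^2/4$, so that $0<\theta\le1/32$. Choose $k_0$ of the stated parity such that

$$|D_k|\le\theta/4,\qquad |D_{k+1}|\ge\theta^{-2}\qquad\text{for }k=k_0,k_0+2,\dots.$$

The coefficient of $v_{k-2}$ in (2.6) is nonzero, so the recurrence can be run backward. There is therefore a solution with $(v_{k_0-2},v_{k_0-1},v_{k_0})=(0,0,1)$. We claim that it satisfies

$$|v_{k-2}|,\ |v_{k-1}|\le\theta|v_k|\qquad\text{for }k=k_0,k_0+2,\dots. \tag{2.14}$$

Suppose that (2.14) holds at $k$. The bracket in (2.6) is then at most $2|v_k|$ in modulus, so

$$|v_{k+1}|\le(\varepsilon^2\theta+\theta/2)|v_k|\le\theta|v_k|.$$

At the next step the bracket is $t'v_{k+1}+4\theta v_k-\varepsilon^2v_{k-1}$, whose modulus is at least $2\theta|v_k|$. Hence

$$|v_{k+2}|\ge(2\theta|D_{k+1}|-\varepsilon^2)|v_k|\ge\theta|D_{k+1}||v_k|\ge|v_k|/\theta.$$

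This gives (2.14) at $k+2$. Multiplying the inequalities $|v_{k+2}|\ge\theta|D_{k+1}||v_k|$ and using (2.8), we obtain (2.13) for this particular solution.

The norms of the linear functionals $(v_0,v_1,v_2)\mapsto v_k$ therefore obey the same lower bound. Theorem A.1 transfers it to almost every solution. ∎

*Remark 1.* The empty rows of the pattern are not essential. Take $A_*=A_0=0$, and insert a new unknown, with the equation "this unknown equals zero," immediately before each of $p,f,g,h,a,b,w$. Let the pattern be the whole first subdiagonal of the resulting system of order 17. The new unknowns vanish from $k=1$ on, and their rows never change. The additional entries in the old rows are zero at $k=0$ and multiply zero steps afterward. The ten old unknowns therefore diverge as before.

*Remark 2.* Large finite growth survives perturbation of $N$. For almost every start the denominators in (2.4) are nonzero, so each iterate depends continuously on $N$ there. Given $K$ and $\tau>0$, Fatou's lemma shows that every matrix sufficiently near $N$ produces an iterate of norm greater than $K$ from all but a fraction $\tau$ of the unit ball.

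## 3. Linear systems with no computed part

We now take $C=0$ and $T=0$, so that the diagonal is updated too. By scaling the unknowns, one can make the diagonal change so slowly that the method follows the iteration of § 2 for any prescribed number of steps.

**THEOREM 3.1.** *There is a pattern of order 22, containing the diagonal, with the following property. For all positive $\delta$, $\tau$ and $K$ there is a nonsingular matrix $J$ such that $B_*=P_{\mathbf Z}J$ satisfies*

$$|B_*^{-1}|\le2,\qquad |J-B_*|\le\delta,$$

*and such that (1.1)–(1.3), with $F(x)=Jx$, $C=0$, $T=0$ and $B_0=B_*$, produces an iterate of norm greater than $K$ from all but a fraction $\tau$ of the points of the unit ball.*

Here $r_*\le2\delta$, but $|J|$ is large and depends on $\delta$, $\tau$ and $K$.

*Proof.* We may assume $\delta<\frac12$. Let $G$ be the matrix of § 2 with $t=0$ and $|G|\le\delta$. The unknowns are a vector $X\in\mathbf R^{10}$, with components named as in § 2, a vector $U\in\mathbf R^{10}$, and two scalars $c,c'$. Superscripts denote components. Let $\pi^3=p$ and $\pi^9=b$, and let $\pi^i=c$ for the other indices $i$. For $L\ge1$ and $0<\nu\le\delta$, we take the following equations and pattern.

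| Equation | Unknowns in its pattern |
|---|---|
| $X^i-LU^i=0$ | $X^i,\ U^i$ |
| $LU^i-(GX)^i=0$ | $U^i,\ \pi^i$ |
| $c-\nu c'=0$ | $c$ |
| $c'-\nu c=0$ | $c'$ |

The omitted part has norm $\max(|G|,\nu)\le\delta$. The matrix $B_*^{-1}$ is a direct sum of ones and of blocks $\left(\begin{smallmatrix}1&1\\0&1/L\end{smallmatrix}\right)$, so $|B_*^{-1}|\le2$ and $J$ is nonsingular. We fix a start and a finite number of steps, and let first $L\to\infty$ and then $\nu\to0$.

The first group of rows is exact and is never changed. Hence $X_k=LU_k$ for $k\ge1$. Write the two entries of row $i$ of the second group as $L\alpha^i_k$ and $-m^i_k$, with $\alpha_0^i=1$ and $m_0^i=0$. Then

$$\alpha^i_k\Delta X^i_k=(GX_k-X_k)^i+m^i_k\Delta\pi^i_k,$$

$$\bigl(L\Delta\alpha^i_k,\,-\Delta m^i_k\bigr)=\frac{(X_{k+1}-GX_{k+1})^i}{(\Delta U^i_k)^2+(\Delta\pi^i_k)^2}\bigl(\Delta U^i_k,\,\Delta\pi^i_k\bigr).$$

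The first of these systems is triangular. As $L\to\infty$, induction on $k$ shows that $\Delta U_0\to-U_0$, that $\Delta U_k\to0$ for $k\ge1$, and that $\alpha^i_k\to1$. The remaining quantities tend to the solution of

$$\begin{gathered}
X^i_{k+1}=(GX_k)^i+m^i_k\Delta\pi^i_k,\qquad m_0^i=0,\\
m^i_1=\frac{(G\Delta X_0)^i\,\Delta\pi^i_0}{(U^i_0)^2+(\Delta\pi^i_0)^2},\qquad
m^i_{k+1}=\frac{(G\Delta X_k)^i}{\Delta\pi^i_k}\quad(k\ge1).
\end{gathered} \tag{3.1}$$

This induction is valid as long as the numbers $\Delta\pi^i_k$ in (3.1) are nonzero.

The pair $(c,c')$ evolves by itself. Put $\varrho_k=\Delta c'_k/\Delta c_k$. After step $k$, its two diagonal entries are $1-\nu\varrho_k$ and $1-\nu/\varrho_k$. For $k\ge1$ this gives

$$\frac{\Delta c_{k+1}}{\Delta c_k}=\frac{\nu(\varrho_k-\varrho_{k-1})}{1-\nu\varrho_k},\qquad
\frac{\Delta c'_{k+1}}{\Delta c'_k}=\frac{\nu(\varrho_k^{-1}-\varrho_{k-1}^{-1})}{1-\nu/\varrho_k}.$$

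For $k=0$ the same formulas hold with the terms of index $-1$ omitted. Suppose that $\varrho=c'_0/c_0$ is defined and is not $0$ or $\pm1$. By induction, as $\nu\to0$ the numbers $\varrho_k$ tend to the periodic sequence

$$\varrho,\quad 1/\varrho,\quad -1/\varrho,\quad -\varrho,\quad \varrho,\ \dots,$$

whose consecutive terms are distinct. For each fixed $k$ it follows that $\Delta c_k\ne0$ for small $\nu$, and that $\Delta c_{k+1}/\Delta c_k\to0$.

In the rows of (3.1) with $\pi^i=c$, we have

$$|m^i_k\Delta c_k|\le|G\Delta X_{k-1}|\,|\Delta c_k/\Delta c_{k-1}|,$$

so these terms disappear as $\nu\to0$. What remains is (2.1)–(2.4) with $t=t'=0$ and $m_0=m'_0=0$, except that $m_1$ and $m'_1$ are given by (3.1). Convergence to this limiting iteration follows by induction, provided its steps $\Delta p_k$ and $\Delta b_k$ are nonzero.

The proof of Theorem 2.1 applies to the limiting iteration for each fixed $U_0$. When $t=0$, the value $m_1$ enters only through $u_1$ in (2.12), and it is still an affine function of $d_0$. When $t'=0$, the value $m'_1$ enters only through (2.7). It is now

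$$m'_1=\frac{(\varepsilon^2v_0-v_1)\,d_0}{(U_0^9)^2+d_0^2},$$

which is still a nonconstant rational function of $d_0$ when $v_1\neq\varepsilon^2v_0$. Hence, for almost every start, all the required steps are nonzero and the limiting iterates tend to infinity.

Choose $k$ so that the $k$th limiting iterate has norm greater than $K$ on more than a fraction $1-\tau$ of the unit ball. Fatou's lemma, applied to the two limits in turn, gives a value of $\nu$ and then a value of $L$ for which the true $k$th iterate has the same property. ∎

## 4. Omitted entries that vanish to infinite order

For nonlinear $F$, the classical method can fail from almost every start even when the pattern is exactly right at the solution. We assume only that the pattern contains the diagonal and omits some symmetric pair of positions, which we number $(1,2)$ and $(2,1)$. Among patterns containing the diagonal, this covers every symmetric one other than the full one, and every one with fewer than $n(n+1)/2$ positions.

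**THEOREM 4.1.** *Let the pattern be as just described, and let $\delta>0$. There are a number $\rho_0>0$ and a function $\Psi\in C^\infty(\mathbf R)$, vanishing to infinite order at $0$ and satisfying $|\Psi'|\le\delta$, with the following property. Let*

$$F(\xi,\zeta,r)=\bigl(\xi+\xi^2,\ \zeta-\Psi(\xi),\ r\bigr),\qquad r\in\mathbf R^{n-2},$$

*and let $C=0$ and $T=0$. Let $B_0\in\mathbf Z$ satisfy $|B_0-I|<\rho_0$ and agree with $I$ in rows $3,\dots,n$. Then, for almost every $x_0$ with $|x_0|<\rho_0$, either some $B_k$ is singular or the sequence $\{x_k\}$ is unbounded.*

Here $F'(0)=I=B_*$ and $r_*=0$, and the choice $B_0=F'(0)$ is allowed.

*Proof.* Rows $3,\dots,n$ are exact and never change, so $r_k=0$ for $k\ge1$. Let $\alpha_k$ and $\beta_k$ be the first two diagonal entries of $B_k$. Then $\det B_k=\alpha_k\beta_k$, and from $k=1$ on each of the first two rows performs a scalar secant iteration. We assume that no $B_k$ is singular.

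We first determine the behavior of $\xi_k$, which does not depend on $\Psi$. The secant residual in row 1 at the initial step is

$$e_1^T(I-B_0)s_0+(\xi_0+\xi_1)\Delta\xi_0,$$

which is $O(\rho_0)|P_1s_0|$. Thus $\alpha_1=1+O(\rho_0)$, and $|\xi_1|,|\xi_2|\le\frac14$ if $\rho_0$ is small.

The number $\xi_1$ is a nonzero polynomial in $(\xi_0,r_0)$, since its coefficient of $\xi_0^2$ is $-1/\alpha_0$. Also $\xi_2=\xi_1(\alpha_1-1-\xi_1)/\alpha_1$, and $\alpha_1-1-\xi_1$ is a rational function of $(\xi_0,r_0)$ that equals $\xi_0$ when $r_0=0$. Hence $\xi_1\xi_2\ne0$ for almost every start, and we consider only such starts.

For $k\ge2$ we have $\alpha_k=1+\xi_{k-1}+\xi_k$, and the classical formulas for the secant method on a quadratic give

$$\xi_{k+1}=\frac{\xi_k\xi_{k-1}}{1+\xi_k+\xi_{k-1}},\qquad
\frac{\xi_{k+1}}{1+\xi_{k+1}}=\frac{\xi_k}{1+\xi_k}\cdot\frac{\xi_{k-1}}{1+\xi_{k-1}}.$$

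So $\xi_k\ne0$ and $\xi_k\to0$, and the positive numbers $-\log|\xi_k/(1+\xi_k)|$ satisfy the Fibonacci recurrence. Let $\varphi=(1+\sqrt5)/2$, and define $\sigma(\xi)=\log_\varphi\log(1/|\xi|)$ for $0<|\xi|<1$. Then

$$\sigma(\xi_k)=k+\sigma_*+o(1) \tag{4.1}$$

for a real number $\sigma_*$ that depends on the start.

We build $\Psi$ from bumps with disjoint supports, a familiar device that is also used by Liu, Wang, Wen, Yuan and Zhang (2026). Relation (4.1) allows one set of bumps to serve all starts. Let $\Theta$ be a smooth function equal to $0$ on $(-\infty,-\frac18]$ and to $1$ on $[\frac18,\infty)$. Put

$$\sigma_j=21j/2,\qquad H_j=\exp\bigl(-j\varphi^{\sigma_j+6}\bigr),$$

$$\Theta_j(s)=\Theta(s)+\Theta(s-3)+(1-H_j^2)\Theta(s-4)-(3-H_j^2)\Theta(s-5).$$

For $0<|\xi|<1$ define

$$\Psi(\xi)=\sum_{j\ge j_0}H_j\,\Theta_j\bigl(\sigma(\xi)-\sigma_j\bigr),$$

and set $\Psi=0$ elsewhere.

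Each $\Theta_j$ is supported in $[-\frac18,5+\frac18]$, so the terms have disjoint supports. On the support of the $j$th term, $H_j\le|\xi|^j$ and $\sigma^{(m)}(\xi)=O(|\xi|^{-m})$ for $m\geq1$. Hence $|\Psi^{(m)}(\xi)|\le C_m|\xi|^{j-m}$ there for every $m\geq0$, with $C_m$ independent of $j$. It follows that $\Psi$ is smooth and vanishes to infinite order at $0$, and that $|\Psi'|\le\delta$ if $j_0$ is large.

The numbers $\sigma_j$ are alternately integers and half-integers. For all $j$ of one parity, the distance from $\sigma_*-\sigma_j$ to the integers is therefore at least $\frac14$. By (4.1), for each large $j$ of that parity there is an index $k$ such that

$$\sigma(\xi_{k+i})-\sigma_j-i\in(\tfrac18,\tfrac78),\qquad i=-3,\dots,4.$$

Writing $H=H_j$ and $\Psi_l=\Psi(\xi_l)$, we obtain

$$(\Psi_{k-3},\dots,\Psi_{k+4})=(0,\,0,\,0,\,H,\,H,\,H,\,2H,\,3H-H^3). \tag{4.2}$$

It remains to follow row 2. Let $R_l=\zeta_l-\Psi_l$. For $l\ge1$,

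$$\Delta\zeta_l=-R_l/\beta_l,\qquad
\beta_{l+1}=\begin{cases}1-\Delta\Psi_l/\Delta\zeta_l,&\Delta\zeta_l\ne0,\\ \beta_l,&\Delta\zeta_l=0.\end{cases}$$

Suppose that $\Psi_l=\Psi_{l+1}=\Psi_{l+2}$. If $R_l=0$, then $\zeta$ does not move and $R_{l+2}=0$. If $R_l\ne0$, then $\beta_{l+1}=1$, and so $R_{l+2}=0$ and $\beta_{l+2}=1$.

Applying this observation to (4.2) with $l=k-3$ gives $R_{k-1}=0$, and hence $R_k=-H\ne0$. Applying it with $l=k$ gives $\zeta_{k+2}=H$ and $\beta_{k+2}=1$. The next steps are

$$\zeta_{k+3}=H,\quad\beta_{k+3}=1;\qquad \zeta_{k+4}=2H,\quad\beta_{k+4}=H^2;\qquad \zeta_{k+5}=H+1/H.$$

This occurs for infinitely many $j$, and $H_j\to0$. The iterates are therefore unbounded. ∎

## 5. Consequences for the convergence theory

For small $\delta$, the linear systems of §§ 2 and 3 satisfy the hypotheses that Dennis and Walker (1985) place on $F$, $C$ and $\mathbf Z$. The vector $A_*s_k$ is an accurate secant condition in the sense of their Definition 2.1, and it lies within $\delta|s_k|$ of $\tilde y_k$. If it replaces $\tilde y_k$ in (1.3), their Theorem 2.2 gives local $q$-linear convergence, with any factor in $(r_*,1)$, for every $T$. Their Corollary 2.6 gives the same conclusion when their filter is applied to the ball of radius $\delta|s_k|$ about $\tilde y_k$.

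Theorem 2.1 shows that, in their general theory, smallness of the omitted entries cannot take the place of accuracy or filtering. This remains so if one restricts to linear systems, starts with the ideal matrix, damps the updates by any fixed factor, and asks for convergence only from a set of positive measure. Theorem 4.1 shows that, for the classical method on smooth systems, even agreement with the pattern to infinite order at the solution is not enough.

The examples are specially constructed, and they concern full steps in exact arithmetic. The matrix in Theorem 2.1 depends on $T$, and the function in Theorem 4.1 is not analytic. None of the results covers adaptive rules, such as skipping row $i$ when $|P_is_k|/|s_k|$ is small. For linear systems with $C=0$ we have proved arbitrarily large growth from most starts, but not divergence from almost every start. We do not know whether the latter can occur with $r_*$ arbitrarily small.

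## Appendix

The following standard consequence of the Borel–Cantelli lemma was used in Lemmas 2.2 and 2.3.

**THEOREM A.1.** *Let $\ell_1,\ell_2,\dots$ be nonzero linear functionals on $\mathbf R^m$. For almost every $\xi\in\mathbf R^m$, no $\ell_k(\xi)$ is zero, and $|\ell_k(\xi)|\ge k^{-2}|\ell_k|$ for all large $k$.*

*Proof.* The kernels of the $\ell_k$ form a countable union of null sets. The set on which $|\ell_k(\xi)|<k^{-2}|\ell_k|$ is a slab of width $2k^{-2}$. Its intersection with a fixed ball has measure $O(k^{-2})$. These measures are summable, so almost every point of the ball lies in only finitely many of the slabs. ∎
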